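# Adaptive Wavelet Methods for Saddle Point Problems — The Price of a Rough Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive wavelet schemes for the Stokes problem are known to realize the smaller of the best $N$-term rates $s$ of the velocity and $t$ of the pressure. We ask how fast the velocity alone can be computed when $t<s$ and the force is given through its wavelet coefficients ordered by size. The answer is the exponent
$$r=s\,\frac{2t+1}{2s+1},$$
which lies strictly between $t$ and $s$. We consider Lipschitz polygons and convex polyhedra, local biorthogonal wavelets of sufficient order and smoothness, $s$ below the saturation rate of the basis, and $t$ below the compressibility index $s^*$. Then the smallest worst case velocity error of a deterministic scheme making $N$ queries of the data is of the order $N^{-r}$, even if arbitrary linear functionals may be queried. If $t<s^*-1$, the dual pressure wavelets belong to $H^2$, and matrix entries are available at unit cost, a new adaptive scheme attains this error with $O(N)$ operations. The case $t=0$ of a pressure that is merely in $L_2$ is included. By contrast, a scheme that guarantees a prescribed velocity accuracy for all data cannot improve on the rate $t$, even on data whose velocity vanishes.

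**Key Words:** Saddle point problems, wavelet bases, pressure robustness, thresholding, lower complexity bounds, Green matrix.

## 1. Introduction

Two lines of research lead to the question studied here. The first is the complexity theory of adaptive methods. Building on [4, 5], Dahlke, Dahmen and Urban [7] designed an adaptive Uzawa scheme for saddle point problems in wavelet coordinates. If velocity *and* pressure have best $N$-term errors $O(N^{-s})$, with $s$ in the compressibility range of the operator, their scheme reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ operations [7, Theorem 4.8]. Optimal rates have since been proved for adaptive Uzawa finite element methods [17, 12], for the standard Taylor–Hood method [15] and for wavelet least squares methods [19]. These results place the pair of unknowns in one approximation class. When the velocity has rate $s$ and the pressure has only rate $t<s$, they yield the rate $t$.

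The second line is *pressure robustness*. Adding a gradient to the force changes only the pressure, and there are discretizations whose velocity error on a given mesh is likewise independent of the pressure. We refer to [16], and to [13] for recent a posteriori estimates. One may therefore hope that a good adaptive scheme delivers the velocity at its own rate $s$. But an adaptive scheme must also *find* the relevant degrees of freedom, and it has to find them in data dominated by the pressure gradient. This raises the following question, which seems not to have been considered.

*If the data are accessible as in [7] and only the velocity is wanted, how much must be paid for the pressure?*

Under the hypotheses summarized in the abstract and stated in full in Theorem 5.3, the optimal rate is
$$r(s,t):=s\,\frac{2t+1}{2s+1}.\tag{1.1}$$
For $t<s$ it exceeds $t$, so the rate provided by the existing theory can be improved. Even a pressure with no regularity beyond $L_2$ leaves the rate $s/(2s+1)$. It is also smaller than $s$, so no deterministic scheme is pressure robust in terms of cost. Exactly divergence free test functions do not change this. Moreover, the gain cannot be certified a posteriori: among schemes that guarantee their accuracy for all data, the rate of [7] remains optimal for the velocity alone.

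The improvement comes from iterating in $\ell_\infty$ instead of $\ell_2$. We compute *every* wavelet coefficient of the solution to within a tolerance $\eta$. The pressure determines the cost of doing so, but the energy error of the thresholded velocity depends only on the velocity. This requires stability of the problem in $\ell_\infty$, which we derive from a regularity theorem: the columns of the inverse Stokes matrix are uniformly bounded in $\ell_\sigma$ for some $\sigma<1$.

Several tools are borrowed. The thresholding estimate and its exponent $2s/(2s+1)$ are familiar from denoising and optimal recovery [14]. Perturbed iterations with coarsening, and the slicing used in the matrix/vector product, are due to [4, 5]. Sparse approximate inverses in wavelet coordinates appear in [3]. The lower bounds use the adversary principle of information-based complexity [20]; see [9] for lower bounds for elliptic problems in terms of widths. The regularity proof follows [8, 6] in combining global Sobolev estimates with local ones.

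Section 2 fixes the setting and the data model. Section 3 describes the scheme, and Section 4 proves upper and lower complexity bounds for abstract saddle point problems. Section 5 verifies their hypotheses for the Stokes problem.

## 2. Saddle Point Problems

**2.1. The Setting.** Let $X,M$ be infinite dimensional real Hilbert spaces. Let $a$ be a bounded symmetric bilinear form on $X\times X$, and let $b$ be a bounded bilinear form on $X\times M$ satisfying the inf-sup condition. We assume that $a$ is elliptic on $\{v: b(v,\cdot)=0\}$. For $f\in X'$, $g\in M'$ there is then a unique $(u,p)\in X\times M$ with
$$a(u,v)+b(v,p)=\langle f,v\rangle,\qquad b(u,q)=\langle g,q\rangle,\qquad (v,q)\in X\times M.\tag{2.1.1}$$
We call $u$ the velocity and $p$ the pressure.

**2.2. Wavelet Coordinates.** Fix Riesz bases of $X$ and $M$ with disjoint countable index sets $\mathcal J_X,\mathcal J_M$, and put $\mathcal J:=\mathcal J_X\cup\mathcal J_M$. Then (2.1.1) becomes
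$$\mathbf L\mathbf U:=\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&\mathbf 0\end{pmatrix}\begin{pmatrix}\mathbf u\\ \mathbf p\end{pmatrix}=\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}=:\mathbf F,\tag{2.2.1}$$
where $\mathbf L$ is a symmetric automorphism of $\ell_2(\mathcal J)$. We call $\mathbf G:=\mathbf L^{-1}$ the *Green matrix*. We write $\|\cdot\|_\tau$ for the (quasi-)norm of $\ell_\tau$ and for the induced matrix norm, and $\mathbf e_\lambda$ for the coordinate vectors. The assumptions on $a$ and $b$ give
$$\|\mathbf A\mathbf v\|_2\sim\|\mathbf v\|_2\quad(\mathbf v\in\ker\mathbf B),\qquad \|\mathbf B^T\mathbf q\|_2\sim\|\mathbf q\|_2.\tag{2.2.2}$$
Constants in $\lesssim$ and $\sim$ may depend on the operator, the bases and the exponents, but not on the data, the tolerances or $N$.

Let $(v_n^*)$ be the decreasing rearrangement of $(|v_\lambda|)$. Put
$$\tau(s):=(s+\tfrac12)^{-1},\qquad |\mathbf v|_s:=\sup_n n^{1/\tau(s)}v_n^*\quad(s>0),\qquad |\mathbf v|_0:=\|\mathbf v\|_2.$$
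For $s>0$, finiteness of $|\mathbf v|_s$ means that the best $N$-term error in $\ell_2$ is $O(N^{-s})$, see [4]. We have $|\mathbf v|_s\le\|\mathbf v\|_{\tau(s)}$, and $|\mathbf v|_t\lesssim|\mathbf v|_s$ for $t\le s$. The bound $v_n^*\le|\mathbf v|_s\,n^{-1/\tau(s)}$ yields
$$\#\{\lambda:|v_\lambda|\ge\eta\}\le(|\mathbf v|_s/\eta)^{\tau(s)}\qquad(s\ge0),\tag{2.2.3}$$
$$\sum_\lambda\min\{|v_\lambda|,\eta\}^2\lesssim|\mathbf v|_s^{\tau(s)}\,\eta^{2-\tau(s)}\qquad(s>0).\tag{2.2.4}$$
Note that $r(s,t)=(1-\tau(s)/2)/\tau(t)$.

Throughout, $\mathbf L$ is assumed to be *$s^*$-compressible* for some $s^*>0$. That is, for each $\bar s<s^*$ there are matrices $\mathbf L_j$, $j\ge0$, with $O(2^j)$ nonzero entries in each row and column, such that
$$\|\mathbf L-\mathbf L_j\|_2\lesssim2^{-\bar sj}.\tag{2.2.5}$$
It is known ([4], [7, Remark 4.5]) that then
$$|\mathbf L\mathbf V|_t\lesssim|\mathbf V|_t,\qquad 0\le t<s^*.\tag{2.2.6}$$

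**2.3. Access to the Data.** In [7] the coefficients of the data are available in order of size. For lower bounds this has to be formalized, and we do so generously. A *query* of $\mathbf f$ returns one of the following:

- **(Q1)** index and value of the entry of largest modulus not yet delivered by (Q1), ties being resolved by a fixed enumeration of the indices;
- **(Q2)** the $\ell_2$-norm of the part of $\mathbf f$ not yet delivered by (Q1);
- **(Q3)** the number $\mathbf w^T\mathbf f$, for any chosen $\mathbf w\in\ell_2(\mathcal J_X)$.

The same applies to $\mathbf g$. A *scheme* chooses its queries and its output deterministically, as arbitrary functions of the preceding answers. The routine **NCOARSE** of [7], applied to the data, uses (Q1) and (Q2). Query (Q3) permits exact testing with any element of $X$. Our upper bounds use (Q1) only.

For $0\le t\le s$ and $s>0$, let $\mathcal K(s,t)$ be the set of all $\mathbf f$ for which the solution of (2.2.1) with $\mathbf g=\mathbf 0$ satisfies $|\mathbf u|_s\le1$ and $|\mathbf p|_t\le1$. We wish to determine
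$$e_N(s,t):=\inf\ \sup_{\mathbf f\in\mathcal K(s,t)}\|\mathbf u-\tilde{\mathbf u}\|_2,\tag{2.3.1}$$
where the infimum runs over all schemes $\mathbf f\mapsto\tilde{\mathbf u}$ making at most $N$ queries. The error in (2.3.1) is equivalent to the velocity error in $X$.

## 3. An Adaptive Strategy in $\ell_\infty$

**3.1. Thresholding.** Let $T_\eta$ replace all entries of modulus less than $\eta$ by zero. The following elementary fact, cf. [14], will serve both for preconditioning and for coarsening.

**Lemma 3.1.** *Let $\|\mathbf v-\mathbf w\|_\infty\le\delta$ and $\bar{\mathbf w}:=T_{2\delta}\mathbf w$. Then for every $\lambda$*
$$|v_\lambda-\bar w_\lambda|\le3\min\{|v_\lambda|,\delta\},\qquad|\bar w_\lambda|\le2|v_\lambda|,$$
*and $\bar w_\lambda\ne0$ implies $|v_\lambda|\ge\delta$.*

**Proof:** If $|w_\lambda|\ge2\delta$, then $|v_\lambda|\ge\delta\ge|v_\lambda-w_\lambda|$. Otherwise $\bar w_\lambda=0$ and $|v_\lambda|<3\delta$. ∎

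**3.2. The Infinite Dimensional Iteration.** For the rest of Section 3 let $s^*>1$, fix $0\le\bar t<s^*-1$, and use (2.2.5) with some $\bar s\in(\bar t+1,s^*)$. We need two assumptions. The first is the customary cost model. The second is verified for the Stokes problem in Section 5.3.

***Assumption C:*** *A column of $\mathbf L_j$ can be generated with $O(2^j)$ operations, an entry of a stored vector can be accessed at unit cost, and bounds for the constants associated with the operator are known.*

***Assumption G:*** *For some $0<\sigma<1$ one has $\Gamma:=\sup_\lambda\|\mathbf G\mathbf e_\lambda\|_\sigma^\sigma<\infty$.*

By symmetry, Assumption G also bounds the rows of $\mathbf G$, so that $\|\mathbf G\|_\infty\le\Gamma^{1/\sigma}$.

Each row of $\mathbf L_{j+1}-\mathbf L_j$ has $O(2^j)$ nonzero entries and $\ell_2$-norm $O(2^{-\bar sj})$. The Cauchy–Schwarz inequality and summation over $j$ give
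$$\|\mathbf L\|_\infty\le C_1,\qquad\|\mathbf L-\mathbf L_j\|_\infty\le C_12^{-(\bar s-1/2)j}.\tag{3.2.1}$$

An iteration that contracts in $\ell_2$ need not contract in $\ell_\infty$. However, thresholding the entries of a good approximate inverse in $\ell_2$ produces one in $\ell_\infty$.

**Proposition 3.2.** *Under Assumptions C and G there is a matrix $\mathbf P$ with*
$$C_P:=\|\mathbf P\|_\infty<\infty,\qquad\|\mathbf{id}-\mathbf P\mathbf L\|_\infty\le1/12,\tag{3.2.2}$$
*each of whose columns has $O(1)$ nonzero entries and can be computed with $O(1)$ operations.*

**Proof:** Fix $\delta>0$ with $3\Gamma\delta^{1-\sigma}C_1\le1/12$, and fix $0<\omega\le\|\mathbf L\|_2^{-2}$. The series $\omega\sum_{i\ge0}(\mathbf{id}-\omega\mathbf L^2)^i\mathbf L$ converges to $\mathbf G$ in $\|\cdot\|_2$. Choosing first $K$ and then $j$ large, we obtain
$$\mathbf Q:=\omega\sum_{i<K}(\mathbf{id}-\omega\mathbf L_j^2)^i\mathbf L_j,\qquad\|\mathbf Q-\mathbf G\|_2\le\delta.$$
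Since $K$ and $j$ are fixed, the columns of $\mathbf Q$ have bounded size and cost. Define $\mathbf P$ by applying $T_{2\delta}$ to each of them. All entries of $\mathbf Q-\mathbf G$ are at most $\delta$ in modulus, so Lemma 3.1 gives
$$|G_{\mu\lambda}-P_{\mu\lambda}|\le3\min\{|G_{\mu\lambda}|,\delta\}\le3\delta^{1-\sigma}|G_{\mu\lambda}|^\sigma.$$
Summing over $\lambda$ yields $\|\mathbf G-\mathbf P\|_\infty\le3\Gamma\delta^{1-\sigma}$. The claim follows from $\mathbf{id}-\mathbf P\mathbf L=(\mathbf G-\mathbf P)\mathbf L$. ∎

The ideal iteration is $\mathbf V\mapsto\mathbf V+\mathbf P(\mathbf F-\mathbf L\mathbf V)$. As in [7], no finite dimensional saddle point problem is solved, so the bases need not satisfy an LBB condition.

**3.3. The Adaptive Scheme.** Since $\bar s-\frac12>\bar t+\frac12$, we can fix $\vartheta$ with $(\bar s-\frac12)^{-1}<\vartheta<\tau(\bar t)$. Then
$$C_2:=C_1+2C_1\sum_{k\ge0}2^{k(1-\vartheta(\bar s-1/2))}<\infty.$$

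**APPLY**$_\infty\,[\eta,\mathbf V]\to\mathbf W$

**(i)** Set $\eta':=\eta/C_2$. For $k\ge0$ let $\mathbf V^{(k)}$ consist of the entries of the finitely supported vector $\mathbf V$ with $2^k\eta'\le|V_\lambda|<2^{k+1}\eta'$.

**(ii)** Set $\mathbf W:=\sum_{k\ge0}\mathbf L_{\lceil\vartheta k\rceil}\mathbf V^{(k)}$.

**Lemma 3.3.** *One has $\|\mathbf L\mathbf V-\mathbf W\|_\infty\le\eta$. For $0\le t\le\bar t$ the number of operations is $\lesssim1+\#\operatorname{supp}\mathbf V+(|\mathbf V|_t/\eta)^{\tau(t)}$.*

**Proof:** By (3.2.1) the error is at most
$$C_1\eta'+\sum_kC_12^{-(\bar s-1/2)\vartheta k}\,2^{k+1}\eta'=\eta.$$
Classifying and processing an entry of $\mathbf V^{(k)}$ takes $O(k+2^{\vartheta k})=O(2^{\vartheta k})$ operations. By (2.2.3) there are at most $(|\mathbf V|_t/\eta')^{\tau(t)}2^{-k\tau(t)}$ such entries. The sum over $k$ converges because $\vartheta<\tau(t)$. ∎

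The next routine halves an error bound $\delta$.

**ADV**$_\infty\,[\mathbf V,\delta]\to\tilde{\mathbf V}$

**(i)** Set $\xi:=\delta/(24C_P)$ and call **APPLY**$_\infty\,[\xi,\mathbf V]\to\mathbf W$.

**(ii)** Set $\mathbf V^+:=\mathbf V+\mathbf P(T_\xi\mathbf F-\mathbf W)$.

**(iii)** Set $\tilde{\mathbf V}:=T_{\delta/3}\mathbf V^+$.

The complete scheme reads as follows.

**SOLVE**$_\infty\,[\mathbf F,\eta]\to\mathbf U(\eta)=(\mathbf u(\eta),\mathbf p(\eta))$

**(i)** Set $\mathbf V_0:=\mathbf 0$, $\delta_0:=\Gamma^{1/\sigma}\|\mathbf F\|_\infty$ and $J:=0$.

**(ii)** If $\delta_J\le\eta$, stop and return $\mathbf U(\eta):=\mathbf V_J$.

**(iii)** Call **ADV**$_\infty\,[\mathbf V_J,\delta_J]\to\mathbf V_{J+1}$, set $\delta_{J+1}:=\delta_J/2$, increase $J$ by one and go to (ii).

**3.4. Convergence.**

**Proposition 3.4.** *All iterates satisfy, for every $\lambda\in\mathcal J$,*
$$|U_\lambda-V_{J,\lambda}|\le\min\{3|U_\lambda|,\delta_J\},\qquad|V_{J,\lambda}|\le2|U_\lambda|,\tag{3.4.1}$$
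*and $V_{J,\lambda}\neq0$ implies $|U_\lambda|\ge\delta_J/3$.*

**Proof:** For $J=0$ this follows from $\|\mathbf U\|_\infty\le\delta_0$. Suppose that the input of **ADV**$_\infty$ satisfies $\|\mathbf U-\mathbf V\|_\infty\le\delta$. We have
$$\mathbf U-\mathbf V^+=(\mathbf{id}-\mathbf P\mathbf L)(\mathbf U-\mathbf V)+\mathbf P(\mathbf F-T_\xi\mathbf F)-\mathbf P(\mathbf L\mathbf V-\mathbf W).$$
Hence $\|\mathbf U-\mathbf V^+\|_\infty\le\delta/12+2C_P\xi=\delta/6$. Lemma 3.1, with $\delta/6$ in place of $\delta$, completes the induction. ∎

## 4. Complexity Analysis

**4.1. Upper Bounds.** The first estimate in (3.4.1) holds entry by entry. This is what separates the velocity error from the pressure.

**Theorem 4.1.** *Let Assumptions C and G hold, and let $0\le t\le\bar t<s^*-1$ and $s>0$. Then **SOLVE**$_\infty[\mathbf F,\eta]$ needs $\lesssim1+(|\mathbf U|_t/\eta)^{\tau(t)}$ operations and queries, and*
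$$\|\mathbf u-\mathbf u(\eta)\|_2\lesssim|\mathbf u|_s^{\frac1{2s+1}}\,\eta^{\frac{2s}{2s+1}},\qquad\#\operatorname{supp}\mathbf u(\eta)\le(6|\mathbf u|_s/\eta)^{\tau(s)}.\tag{4.1.1}$$
*In particular, for $t\le s$, $\mathbf f\in\mathcal K(s,t)$ and $\mathbf g=\mathbf 0$, the choice $\eta=N^{-1/\tau(t)}$ gives the velocity error $O(N^{-r(s,t)})$ with $O(N)$ operations and queries.*

**Proof:** The error bound follows from (3.4.1) and (2.2.4). If the output is nonzero, the last tolerance satisfies $\delta_J>\eta/2$. The support bound thus follows from Proposition 3.4 and (2.2.3).

Put $N_J:=(|\mathbf U|_t/\delta_J)^{\tau(t)}$. Since $\delta_0\lesssim\|\mathbf U\|_\infty\le|\mathbf U|_t$, we have $N_J\gtrsim1$. Proposition 3.4 gives $|\mathbf V_J|_t\le2|\mathbf U|_t$ and $\#\operatorname{supp}\mathbf V_J\lesssim N_J$. By Lemma 3.3, step (i) of **ADV**$_\infty[\mathbf V_J,\delta_J]$ therefore costs $O(N_J)$.

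By (2.2.6) and (2.2.3), $T_\xi\mathbf F$ is obtained with $O(N_J)$ queries (Q1). Applying $\mathbf P$ and thresholding take time proportional to the sizes of the supports. Finally, the $N_J$ grow geometrically, and $\delta_J>\eta$ in every call. ∎

**Remark 4.2.** Apart from the bound $\bar t$, the scheme uses neither $s$ nor $t$. By (4.1.1) the velocity error is $\lesssim|\mathbf u|_s(\#\operatorname{supp}\mathbf u(\eta))^{-s}$, so the *size* of the output reflects the full rate $s$, even for $s\ge s^*$. The proof of (4.1.1) applies to the restriction of $\mathbf U$ to any subset of $\mathcal J$, for instance to the pressure or to the wavelets located in a subdomain.

If only queries are counted, weaker hypotheses suffice.

**Proposition 4.3.** *Let the columns of the block $\mathbf Z:=(G_{\mu\lambda})_{\mu,\lambda\in\mathcal J_X}$ be uniformly bounded in $\ell_1$. If $0\le t\le s$, $s>0$ and $t<s^*$, then $e_N(s,t)\lesssim N^{-r(s,t)}$.*

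**Proof:** By symmetry, $\|\mathbf Z\|_\infty<\infty$. Let $\mathbf f_N$ consist of the $N$ largest entries of $\mathbf f\in\mathcal K(s,t)$. By (2.2.6) we have $|\mathbf f|_t\lesssim1$, and so
$$\|\mathbf u-\mathbf Z\mathbf f_N\|_\infty\le\|\mathbf Z\|_\infty\|\mathbf f-\mathbf f_N\|_\infty\le CN^{-1/\tau(t)}=:\delta.$$
Return $T_{2\delta}\mathbf Z\mathbf f_N$, and apply Lemma 3.1 and (2.2.4). ∎

**4.2. Lower Bounds.** We let the pressure occupy the first $N$ places in the list of data and hide a velocity behind them. The first lemma describes perturbations that a scheme cannot tell apart.

**Lemma 4.4.** *Let a scheme and $\theta>0$ be given, and let $\mathbf f^0\in\ell_2(\mathcal J_X)$ have at least $N$ entries of modulus $\ge\gamma>0$. There are at most $N$ vectors $\mathbf w_i$, each submitted by the scheme in a query (Q3), with the following property. The first $N$ answers are the same for all data $\mathbf f^0+\mathbf h$ such that $\|\mathbf h\|_2=\theta$, $\|\mathbf h\|_\infty\le\gamma/2$, and $\mathbf h$ belongs to*
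$$H:=\{\mathbf h:\ \mathbf h\perp\mathbf f^0,\ \ \mathbf h\perp\mathbf w_i\text{ for all }i,\ \ h_\mu=0\text{ whenever }|f^0_\mu|\ge\gamma/2\}.$$
*The subspace $H$ is closed and has finite codimension.*

**Proof:** Run the scheme for at most $N$ queries. Answer (Q1) and (Q3) as for $\mathbf f^0$. Answer (Q2) by $(y^2+\theta^2)^{1/2}$, where $y$ is the answer for $\mathbf f^0$. Let the $\mathbf w_i$ be the vectors submitted in this run.

These answers are correct for every admissible $\mathbf f^0+\mathbf h$. For (Q1), note that $\mathbf f^0+\mathbf h$ and $\mathbf f^0$ have the same entries of modulus $\ge\gamma$. For (Q2), use in addition $\|\mathbf f^0+\mathbf h\|_2^2=\|\mathbf f^0\|_2^2+\theta^2$. For (Q3), use $\mathbf h\perp\mathbf w_i$. ∎

The second lemma supplies such perturbations.

**Lemma 4.5.** *Let $Y$ be a closed subspace of $\ell_2$, and let $\mathbf T:Y\to\ell_2(\mathcal J_X)$ be linear with $\|\mathbf T\mathbf z\|_2\sim\|\mathbf z\|_2$. Suppose that $Y$ contains a weakly null sequence of $\ell_2$-unit vectors that is bounded in $\ell_\tau$, where $0<\tau\le2$. Then there is a constant $C_*$ such that, for every $n\in\mathbb N$ and every closed subspace $H$ of finite codimension, some $\mathbf z\in Y$ satisfies*
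$$\mathbf T\mathbf z\in H,\qquad\|\mathbf T\mathbf z\|_2=\sqrt n,\qquad\|\mathbf T\mathbf z\|_\infty\le C_*,\qquad\|\mathbf z\|_\tau\le C_*n^{1/\tau}.$$

**Proof:** Let $(\mathbf z_k)$ be the given sequence and $\Pi$ the orthogonal projector onto $H^\perp$. Choose a finite set $I$ such that $\{\Pi\mathbf T\mathbf z_i\}_{i\in I}$ is a basis of the span of all $\Pi\mathbf T\mathbf z_k$. Then $\Pi\mathbf T\mathbf z_k=\sum_{i\in I}c_{ki}\Pi\mathbf T\mathbf z_i$ with $c_{ki}\to0$ as $k\to\infty$.

Replace $\mathbf z_k$ by $\mathbf z_k-\sum_ic_{ki}\mathbf z_i$, discard finitely many terms and renormalize. The new sequence is weakly null and satisfies $\mathbf T\mathbf z_k\in H$, $\|\mathbf T\mathbf z_k\|_2=1$ and $\|\mathbf z_k\|_\tau\le C_0$. The constant $C_0$ is independent of $H$, since the corrections tend to zero in $\ell_\tau$.

Both $\mathbf z_k$ and $\mathbf T\mathbf z_k$ tend to zero entrywise. Fix $\mathbf y\in Y\cap\ell_\tau$. Approximating $\mathbf y$ and $\mathbf T\mathbf y$ by finitely supported vectors, we find
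$$\limsup_k\|\mathbf y+\mathbf z_k\|_\tau^\tau\le\|\mathbf y\|_\tau^\tau+C_0^\tau,\qquad\lim_k\|\mathbf T(\mathbf y+\mathbf z_k)\|_2^2=\|\mathbf T\mathbf y\|_2^2+1,$$
$$\limsup_k\|\mathbf T(\mathbf y+\mathbf z_k)\|_\infty\le\max\{\|\mathbf T\mathbf y\|_\infty,1\}.$$
We can thus select successively $n$ terms whose sum $\mathbf y$ satisfies $\|\mathbf y\|_\tau^\tau\le2nC_0^\tau$, $\|\mathbf T\mathbf y\|_2^2\ge n/4$ and $\|\mathbf T\mathbf y\|_\infty\le2$. Take $\mathbf z:=\sqrt n\,\mathbf y/\|\mathbf T\mathbf y\|_2$. ∎

**Theorem 4.6.** *Let $0\le t\le s$ and $s>0$. Suppose that $\ker\mathbf B$ contains a weakly null sequence of $\ell_2$-unit vectors that is bounded in $\ell_{\tau(s)}$. Then $e_N(s,t)\gtrsim N^{-r(s,t)}$.*

**Proof:** We first observe that
$$\|\mathbf q\|_2\sim1,\quad\|\mathbf q\|_1\lesssim1\qquad\Longrightarrow\qquad\|\mathbf B^T\mathbf q\|_\infty\ge c_1>0.\tag{4.2.1}$$
Indeed, for $0<s_0<\min\{s^*,1/2\}$ we have $|\mathbf B^T\mathbf q|_{s_0}\lesssim1$ by (2.2.6). Then (2.2.2) and (2.2.4) give $1\lesssim\|\mathbf B^T\mathbf q\|_2^2\lesssim\|\mathbf B^T\mathbf q\|_\infty^{2-\tau(s_0)}$.

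Next, there are distinct $\lambda_1,\dots,\lambda_N\in\mathcal J_M$ such that $\mathbf B^T\sum_i\mathbf e_{\lambda_i}$ has at least $N$ entries of modulus $>c_1/2$. To see this, suppose that $\mathbf y=\mathbf B^T\sum_{i\le k}\mathbf e_{\lambda_i}$ has $k$ such entries. The set $E:=\{\mu:|y_\mu|\ge c_1/4\}$ is finite, and the vectors $\mathbf B^T\mathbf e_\lambda$ tend to zero entrywise. For all but finitely many $\lambda$, adding $\mathbf B^T\mathbf e_\lambda$ therefore keeps these $k$ entries above $c_1/2$. By (4.2.1) it also creates a further such entry outside $E$.

With a small constant $c>0$ put
$$\eta:=cN^{-1/\tau(t)},\qquad n:=\lceil N^{\tau(s)/\tau(t)}\rceil,\qquad\text{so that}\quad\eta\sqrt n\sim cN^{-r(s,t)}.\tag{4.2.2}$$
Let $\mathbf p^0:=\eta\sum_i\mathbf e_{\lambda_i}$, $\mathbf f^0:=\mathbf B^T\mathbf p^0$ and $\gamma:=c_1\eta/2$. Let $C_*$ be the constant of Lemma 4.5 for $Y=\ker\mathbf B$, $\mathbf T=\mathbf A$, $\tau=\tau(s)$. Set $\kappa:=c_1/(4C_*)$ and $\theta:=\kappa\eta\sqrt n$.

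Given a scheme with at most $N$ queries, take $H$ from Lemma 4.4, then $\mathbf z$ from Lemma 4.5, and put $\mathbf v:=\kappa\eta\mathbf z$. Both $\mathbf h=\pm\mathbf A\mathbf v$ are admissible in Lemma 4.4. Hence the scheme returns the same output for the two data $\mathbf f^0\pm\mathbf A\mathbf v$, whose solutions are $(\pm\mathbf v,\mathbf p^0)$.

Since $|\mathbf p^0|_t=c$ and $|\mathbf v|_s\lesssim\eta n^{1/\tau(s)}\lesssim c$, both data lie in $\mathcal K(s,t)$ when $c$ is small. For one of them the error is at least $\|\mathbf v\|_2\gtrsim\theta\sim N^{-r(s,t)}$. ∎

The bound (4.1.1) involves $|\mathbf u|_s$, whereas the scheme of [7] guarantees its target accuracy without any information on the solution. Such a guarantee costs the entire gain.

**Theorem 4.7.** *Let $\dim\ker\mathbf B=\infty$, $t>0$ and $\mathbf g=\mathbf 0$, and let $\varepsilon>0$ be sufficiently small. Suppose that a scheme achieves $\|\mathbf u-\tilde{\mathbf u}\|_2\le\varepsilon$ for every $\mathbf f\in\ell_2(\mathcal J_X)$. Then it makes $\gtrsim\varepsilon^{-1/t}$ queries for some $\mathbf f$ whose solution satisfies $\mathbf u=\mathbf 0$ and $|\mathbf p|_t\le1$.*

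**Proof:** Repeat the preceding construction with $n=N$, so that $\theta\sim cN^{-t}$. Apply Lemma 4.5 twice, with a common constant $C_*$: to $(Y,\mathbf T,\tau)=(\ker\mathbf B,\mathbf A,2)$ and to $(\ell_2(\mathcal J_M),\mathbf B^T,\tau(t))$. This gives $\mathbf v\in\ker\mathbf B$ and $\mathbf p^1$ such that $\pm\mathbf A\mathbf v$ and $\mathbf B^T\mathbf p^1$ are all admissible in Lemma 4.4. Moreover, $|\mathbf p^0+\mathbf p^1|_t\le1$ for small $c$.

If the scheme stops after at most $N$ queries on $\mathbf f=\mathbf B^T(\mathbf p^0+\mathbf p^1)$, it returns one and the same output for $\mathbf f^0\pm\mathbf A\mathbf v$. This forces $\varepsilon\ge\|\mathbf v\|_2\ge c'N^{-t}$ with a constant $c'>0$. Now take the largest $N$ with $c'N^{-t}>\varepsilon$. ∎

## 5. Applications to the Stokes Problem

**5.1. The Continuous Problem.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polygon ($d=2$) or polyhedron ($d=3$). Let $\Sigma$ be the set of its vertices if $d=2$, and the union of its closed edges if $d=3$. With $X=H_0^1(\Omega)^d$ and the space $M=L_{2,0}(\Omega)$ of functions with mean zero, consider
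$$-\Delta u+\nabla p=f,\qquad-\nabla\cdot u=g\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0.\tag{5.1.1}$$
We write $\|\cdot\|_D$ for the norm of $L_2(D\cap\Omega)$, and we use three estimates for the variational solution.

**(R1)** For all $\nu<2$ sufficiently close to $2$,
$$\|\nabla u\|_{L_\nu}+\|p\|_{L_\nu}\lesssim\|f\|_{W^{-1,\nu}}+\|g\|_{L_\nu}.$$
This holds on bounded Lipschitz domains, see [18]. It also follows from the case $\nu=2$ by Shneiberg's theorem on the stability of isomorphisms in interpolation scales.

**(R2)** For some $\alpha$ with $d/2-1<\alpha<1$,
$$\|u\|_{H^{1+\alpha}}+\|p\|_{H^\alpha}\lesssim\|f\|_{H^{\alpha-1}}+\|g\|_{H^\alpha}.$$
This holds for all Lipschitz polygons and all convex polyhedra [11]. For other polyhedra we take it as a hypothesis; criteria are given in [11].

**(R3)** Let $B$ be a ball of radius $\rho$ centered in $\bar\Omega$, such that $2B\cap\Omega$ is either $2B$ or the intersection of $2B$ with a half space. Then
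$$\sum_{j=0}^3\rho^{j-1}\|D^ju\|_B+\sum_{j=0}^2\rho^j\|D^jp\|_B\lesssim E(B),$$
where
$$E(B):=\rho^{-1}\|u\|_{2B}+\|\nabla u\|_{2B}+\|p\|_{2B}+\sum_{j=1}^2\rho^j\big(\|D^{j-1}f\|_{2B}+\|D^jg\|_{2B}\big).$$
This is the classical local estimate, obtained by cut-off and scaling from the shift theorem on smooth domains [1].

**5.2. Wavelet Representation.** Let $\{\psi_\lambda\}_{\lambda\in\mathcal J_X}$ and $\{\psi_\lambda\}_{\lambda\in\mathcal J_M}$ be Riesz bases of $L_2(\Omega)^d$ and $L_{2,0}(\Omega)$, with dual functions $\tilde\psi_\lambda$ and levels $|\lambda|\in\mathbb N_0$. We assume that $\{2^{-|\lambda|}\psi_\lambda\}_{\lambda\in\mathcal J_X}$ is a Riesz basis of $X$. The coordinates of a velocity $v$ and a pressure $q$ are then
$$v_\lambda=2^{|\lambda|}\langle v,\tilde\psi_\lambda\rangle,\qquad q_\lambda=\langle q,\tilde\psi_\lambda\rangle.$$
The second formula is also used when $q$ has nonzero mean. Besides compressibility, we require the following properties.

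**(W1)** *Locality.* Each $\tilde\psi_\lambda$ is supported in a ball $B_\lambda$ of radius $C2^{-|\lambda|}$ centered in $\Omega$. The balls of any one level have uniformly bounded overlap.

**(W2)** *Cancellation.* If $\lambda\in\mathcal J_X$ and $B_\lambda\subset\Omega$, then $\int\tilde\psi_\lambda=0$.

**(W3)** *Orders $m_X\ge3$ and $m_M\ge2$.* The Jackson estimate
$$\sum_{|\lambda|=j}|\langle v,\tilde\psi_\lambda\rangle|^2\lesssim2^{-2mj}\|v\|_{H^m}^2$$
holds for the velocity basis when $v\in H^m(\Omega)^d\cap X$, $1\le m\le m_X$. It holds for the pressure basis when $v\in H^m(\Omega)$, $1\le m\le m_M$.

**(W4)** *Dual regularity.* One has $\|\tilde\psi_\lambda\|_{H^1}\lesssim2^{|\lambda|}$ for $\lambda\in\mathcal J_X$, and $\|\tilde\psi_\lambda\|_{L_\infty}\lesssim2^{d|\lambda|/2}$ for $\lambda\in\mathcal J_M$.

For the operation count we also use

**(W5)** $\|\tilde\psi_\lambda\|_{H^2(\Omega)}\lesssim2^{2|\lambda|}$ for $\lambda\in\mathcal J_M$.

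Properties (W1)–(W4) are standard for composite spline wavelets [2] on unions of squares, such as the L-shaped domain of [7], once the orders and the smoothness of the dual generators are large enough. The mean value constraint affects only the coarsest level [7, Section 5.2].

On a rectangle or box, tensor product spline wavelets [10] with $m_X=m_M=m$ and sufficiently many vanishing moments satisfy (W1)–(W5). On this single patch the estimates of [7, Section 5.3] give $s^*\ge(m-3/2)/d$.

The following lemma bounds the coordinates of a smooth, localized function.

**Lemma 5.1.** *Assume (W1)–(W4). Let $0<\sigma\le2$, and let $k$ be an integer with $k>d(1/\sigma-1/2)$. Let $v\in X$ and $q\in L_2(\Omega)$ be supported in a ball of radius $\rho\lesssim1$. Then*
$$\|\mathbf v\|_\sigma\lesssim\rho^{-1}\|v\|_{L_2}+\rho^k\|v\|_{H^{k+1}}\qquad\text{if }k\le m_X-1,$$
$$\|\mathbf q\|_\sigma\lesssim\|q\|_{L_2}+\rho^k\|q\|_{H^k}\qquad\text{if }k\le m_M.$$

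**Proof:** Normalize the right-hand sides to one. A level $j$ with $2^j\rho\le1$ carries $O(1)$ nonzero coefficients. They satisfy $|v_\lambda|\lesssim2^j\rho$ and $|q_\lambda|\lesssim2^{jd/2}\|q\|_{L_1}\lesssim(2^j\rho)^{d/2}$.

A level with $2^j\rho>1$ carries $O((2^j\rho)^d)$ nonzero coefficients, whose $\ell_2$-norm is $O((2^j\rho)^{-k})$ by (W3). By Hölder's inequality their $\ell_\sigma$-norm is $O((2^j\rho)^{d(1/\sigma-1/2)-k})$. In both ranges the $\sigma$-th powers form a geometric series with bounded sum. ∎

**5.3. Regularity Theory for the Green Matrix.**

**Theorem 5.2.** *Assume (R2) and (W1)–(W4). There is $\sigma<1$ such that*
$$\sup_{\lambda\in\mathcal J_X}\|\mathbf G\mathbf e_\lambda\|_\sigma<\infty.$$
*If (W5) holds as well, the same is true for $\lambda\in\mathcal J_M$, so that Assumption G is satisfied.*

**Proof:** The column $\mathbf G\mathbf e_\lambda$ represents the solution $(u,p)$ of (5.1.1) with data $(f,g)=(2^{|\lambda|}\tilde\psi_\lambda,0)$ for $\lambda\in\mathcal J_X$, and $(f,g)=(0,\tilde\psi_\lambda)$ for $\lambda\in\mathcal J_M$. These data are supported in $B_\lambda=:B(x_0,h)$ and satisfy
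$$\|g\|_{L_2}+\sum_{j=1}^2h^j\big(\|D^{j-1}f\|_{L_2}+\|D^jg\|_{L_2}\big)\lesssim1.\tag{5.3.1}$$
We show that the solution decays away from $B_\lambda$ and towards $\Sigma$, and then split it into pieces covered by Lemma 5.1. All constants are independent of $\lambda$.

*Step 1: a global estimate.* Choose $\nu<2$ in (R1) so that $\beta:=d(1/\nu-1/2)\le1-\alpha$. For $\varphi\in C_0^\infty(\Omega)^d$ we have
$$|\langle f,\varphi\rangle|\lesssim\|\nabla\varphi\|_{3B_\lambda}\lesssim h^\beta\|\nabla\varphi\|_{L_{\nu'}}.$$
If $B_\lambda\subset\Omega$, the first inequality follows from (W2) and Poincaré's inequality. Otherwise it follows from Friedrichs' inequality around a boundary point in $B_\lambda$. Also $\|g\|_{L_\nu}\lesssim h^\beta$. With $1/\nu^*=1/\nu-1/d$, (R1) and Sobolev's inequality give
$$\|u\|_{L_{\nu^*}}+\|\nabla u\|_{L_\nu}+\|p\|_{L_\nu}\lesssim h^\beta.\tag{5.3.2}$$

*Step 2: dyadic annuli.* Consider those $k\ge0$ for which $R_k:=2^kh\le h+\operatorname{diam}\Omega$. Choose $\chi_k\in C_0^\infty(B(x_0,4R_k))$ with $|D^j\chi_k|\lesssim R_k^{-j}$, equal to one on
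$$A_k:=\{x:\ R_k/2\le h+|x-x_0|\le3R_k\},$$
and vanishing on $B_\lambda$ if $k\ge3$. Up to the mean value of the pressure, $(u_k,p_k):=(\chi_ku,\chi_kp)$ solves (5.1.1) with data
$$f_k=\chi_kf-2(\nabla\chi_k\cdot\nabla)u-u\Delta\chi_k+p\nabla\chi_k,\qquad g_k=\chi_kg-u\cdot\nabla\chi_k.$$
By Hölder's inequality, the $L_\nu$-norm of $u$ on $\operatorname{supp}\chi_k$ is $\lesssim R_k\|u\|_{L_{\nu^*}}$. Hence (5.3.1) and (5.3.2) yield
$$\|f_k\|_{L_\nu}+\|g_k\|_{W^{1,\nu}}\lesssim R_k^{-1}h^\beta.$$

Define $\nu_1\in(1,\nu]$ by $d/\nu_1=d/2+1-\alpha$. Then $L_{\nu_1}\subset H^{\alpha-1}$ and $W^{1,\nu_1}\subset H^\alpha$. On $\operatorname{supp}\chi_k$, passing from $\nu$ to $\nu_1$ produces the factor $R_k^{1-\alpha-\beta}$. The mean value of $p_k$ is $O(R_k^{d/2}2^{-k\beta})$ by (5.3.2). Therefore (R2) gives
$$\|u_k\|_{H^{1+\alpha}}+\|p_k\|_{H^\alpha}\lesssim R_k^{-\alpha}2^{-k\beta}.\tag{5.3.3}$$

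*Step 3: a Whitney covering.* The function
$$\varrho(x):=\min\{\operatorname{dist}(x,\Sigma),\ h+|x-x_0|\}$$
has Lipschitz constant one. Since $\Omega$ is a Lipschitz polytope, there is $c_0\le1/8$ such that each ball $B(x,2c_0\varrho(x))$, $x\in\bar\Omega\setminus\Sigma$, meets at most one face.

Whitney's construction provides balls $B_i=B(x_i,\rho_i)$, with $x_i\in\bar\Omega\setminus\Sigma$ and $\rho_i=c_0\varrho(x_i)$, whose doubles have bounded overlap. It also provides $\phi_i\in C_0^\infty(B_i)$ with $|D^j\phi_i|\lesssim\rho_i^{-j}$ and $\sum_i\phi_i=1$ on $\bar\Omega\setminus\Sigma$. Estimate (R3) applies to every $B_i$.

For $k,l\ge0$ put $\delta:=2^{-l}R_k$ and
$$I_{k,l}:=\{i:\ R_k\le h+|x_i-x_0|<2R_k,\quad\delta\le\varrho(x_i)<2\delta\}.$$
These sets partition the indices. We claim that
$$\#I_{k,l}\lesssim2^{l(d-2)},\qquad\sum_{i\in I_{k,l}}E(B_i)^2\lesssim2^{-2l\alpha}2^{-2k\beta}.\tag{5.3.4}$$

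Let $i\in I_{k,l}$ and $B_i^*:=B(x_i,6\delta)$. If $l\ge1$, then $\operatorname{dist}(x_i,\Sigma)=\varrho(x_i)<2\delta$. If $l=0$, then $|x_i-x_0|<2\delta$. In either case the balls $B_i^*$, $i\in I_{k,l}$, have bounded overlap and lie in $B(x_0,8R_k)\cap S$. Here $S$ is the $8\delta$-neighborhood of a bounded number of affine subspaces of codimension two. Comparing volumes gives the first claim.

For the second claim we use
$$\|w\|_S\lesssim\delta^\alpha\|w\|_{H^\alpha(\Omega)}.\tag{5.3.5}$$
To prove this, extend $w$ to $\mathbb R^d$. Then apply Hölder's inequality and the embedding $H^\alpha(\mathbb R^2)\subset L_{2/(1-\alpha)}(\mathbb R^2)$ in the planes orthogonal to each subspace.

Since $2B_i\subset A_k$, we have $(u,p)=(u_k,p_k)$ on $2B_i$. Friedrichs' inequality gives
$$\rho_i^{-1}\|u_k\|_{2B_i}\lesssim\|\nabla u_k\|_{B_i^*}.$$
For $l\ge1$ it is applied on a ball of radius $3\delta$ centered on $\Sigma$. For $l=0$ it applies because $\operatorname{supp}u_k\subset B_i^*$.

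By (5.3.5) and (5.3.3), the terms of $E(B_i)$ involving $u$ and $p$ thus contribute to the sum in (5.3.4) at most a multiple of
$$\|\nabla u_k\|_S^2+\|p_k\|_S^2\lesssim2^{-2l\alpha}2^{-2k\beta}.$$
The terms involving $f$ and $g$ vanish for $k\ge3$. For $k\le2$ they contribute $O(2^{-2l})$ by (5.3.1). This proves (5.3.4).

*Step 4: summation.* Since $d\le3$ and $\alpha>(d-2)/2$, there is $\sigma<1$ with
$$d(1/\sigma-1/2)<2,\qquad(d-2)(1/\sigma-1/2)<\alpha.$$
By (R3) and Lemma 5.1 with $k=2$, the coordinates of $(\phi_iu,\phi_ip)$ have $\ell_\sigma$-norm $\lesssim E(B_i)$. The series $\sum_i(\phi_iu,\phi_ip)$ converges to $(u,p)$ in $L_2$, and hence coordinatewise. The $\sigma$-triangle inequality, Hölder's inequality and (5.3.4) now give
$$\|\mathbf G\mathbf e_\lambda\|_\sigma^\sigma\lesssim\sum_iE(B_i)^\sigma\lesssim\sum_{k,l\ge0}2^{l(d-2)(1-\sigma/2)}\,2^{-\sigma(l\alpha+k\beta)}\lesssim1.\qquad∎$$

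**5.4. The Optimal Rate.** We can now answer the question posed in the introduction.

**Theorem 5.3.** *Let $\Omega$ be a Lipschitz polygon, a convex polyhedron, or any Lipschitz polyhedron satisfying (R2). Let the bases satisfy (W1)–(W4), and let the Stokes matrix be $s^*$-compressible. Suppose that*
$$0<s<(m_X-1)/d,\qquad0\le t\le s,\qquad t<s^*.$$

*(i) The minimal velocity error satisfies*
$$e_N(s,t)\sim N^{-s(2t+1)/(2s+1)}.$$

*(ii) If in addition (W5) and Assumption C hold and $t<s^*-1$, then **SOLVE**$_\infty$ attains this error with $O(N)$ operations.*

*(iii) If $t>0$ and $\varepsilon$ is small, every scheme that guarantees the velocity accuracy $\varepsilon$ for all forces needs $\gtrsim\varepsilon^{-1/t}$ queries for some force $f=\nabla p$ with $|\mathbf p|_t\le1$.*

**Proof:** The upper bound in (i) follows from Theorem 5.2 and Proposition 4.3. Part (ii) follows from Theorems 5.2 and 4.1.

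Take a nonzero divergence free $\zeta\in C_0^\infty(\mathbb R^d)^d$ and a point $y\in\Omega$. For small $\rho$, the fields $\rho^{1-d/2}\zeta((\cdot-y)/\rho)$ belong to $X$ and have norm $\sim1$. They tend weakly to zero as $\rho\to0$. By Lemma 5.1 with $k=m_X-1>ds$, their coordinates are bounded in $\ell_{\tau(s)}$. Hence Theorems 4.6 and 4.7 apply, and they give the lower bound in (i) and part (iii). ∎

**Remark 5.4.** On rectangles and boxes, spline wavelets of sufficiently high order make (ii) available for any given $0\le t\le s$, $s>0$. On other domains, (W5) and $s^*>t+1$ are hypotheses on the bases. We do not claim them for composite wavelets with kinks or jumps across patch interfaces. For such bases Theorem 5.3 determines the number of queries, and a matching operation count remains open.

The proof of Theorem 4.6 may place the hidden velocity on arbitrarily fine scales. For schemes that read only wavelet coefficients this is unnecessary: the same lower bound holds on a bounded set of a Sobolev space. The difficult flows consist of a pressure oscillating on $N$ cells of a uniform grid, together with about $N^{(2t+1)/(2s+1)}$ eddies of the same diameter.

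**Proposition 5.5.** *In the setting of Theorem 5.3 let $t<m_M/d$, and let the velocity wavelets have supports of diameter $\lesssim2^{-|\lambda|}$. Suppose that there are a cube $Q\subset\Omega$ and a degree $K$ such that, for every $J$, the velocity wavelets of level $\le J$ are polynomials of degree $\le K$ on each of the $2^{dJ}$ dyadic subcubes of $Q$.*

*Restrict (Q3) to coordinate vectors and put $r=r(s,t)$. Then every scheme with at most $N$ queries has velocity error $\gtrsim N^{-r}$ for some $\mathbf f\in\mathcal K(s,t)$ whose solution satisfies*
$$\|u\|_{H^{1+dr}}\le1,\qquad\|p\|_{H^{dt}}\le1.$$

**Proof:** Choose $0\ne\phi\in C_0^\infty((0,1)^d)$ orthogonal to all polynomials of degree $\le K$. Let $\zeta:=(\partial_2\phi,-\partial_1\phi)$, with a third component zero if $d=3$. Choose $J$ with $2^{dJ}\sim N$, and choose $3N$ subcubes $Q_i$ of level $J$ so far apart that no velocity wavelet of level $>J$ meets two of them.

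Let $q_i$ and $v_i$ be the copies of $\phi$ and $\zeta$ on $Q_i$, normalized by $\|\mathbf q_i\|_2=\|\mathbf A\mathbf v_i\|_2=1$. By the moment conditions, $\mathbf B^T\mathbf q_i$ and $\mathbf A\mathbf v_i$ are supported in the set $\Lambda_i$ of velocity wavelets of level $>J$ that meet $Q_i$. These sets are disjoint.

By Lemma 5.1, the $\mathbf v_i$ are bounded in $\ell_{\min\{1,\tau(s)\}}$ and the $\mathbf q_i$ are bounded in $\ell_{\min\{1,\tau(t)\}}$. For every index set $I$ it follows that
$$\Big\|\sum_{i\in I}\mathbf v_i\Big\|_{\tau(s)}\lesssim(\#I)^{1/\tau(s)},\qquad\Big\|\sum_{i\in I}\mathbf q_i\Big\|_{\tau(t)}\lesssim(\#I)^{1/\tau(t)}.\tag{5.4.1}$$
For an exponent $\tau\le1$ this is the $\tau$-triangle inequality. For $\tau=2$ it follows from the disjointness of the cubes. Hölder's inequality gives the intermediate cases.

Take $\eta$ and $n\le N$ from (4.2.2), and put $p^0:=\eta\sum_{i\le N}q_i$. By (4.2.1), $\mathbf f^0:=\mathbf B^T\mathbf p^0$ has at least $N$ entries of modulus $\ge\gamma:=c_1\eta$. Apply Lemma 4.4 with $\theta:=\gamma\sqrt n/2$. The queried coordinates meet at most $N$ of the $2N$ sets $\Lambda_i$ with $i>N$. Let $I$ index $n$ of the others, and put
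$$v:=\frac\gamma2\sum_{i\in I}v_i.$$
Then $\pm\mathbf A\mathbf v$ are admissible in Lemma 4.4. For one of the solutions $(\pm v,p^0)$ the error is therefore at least $\|\mathbf v\|_2\sim cN^{-r}$.

By (5.4.1) we have $|\mathbf v|_s+|\mathbf p^0|_t\lesssim c$. Scaling for integer orders, followed by interpolation, gives
$$\|v\|_{H^{1+dr}}\lesssim2^{Jdr}\eta\sqrt n\lesssim c,\qquad\|p^0\|_{H^{dt}}\lesssim2^{Jdt}\eta\sqrt N\lesssim c.$$
It remains to choose $c$ small. ∎
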